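# A Multi-class Margin Bound by Direct Comparison

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the generalization bound of Zhai, Xia and Wang for the average of the bottom $n'$ margins of a multi-class ensemble. The proof has two features: (i) it compares a misclassified test example *directly* with a training example, so one tail estimate replaces the usual passage to a sparse approximation and back; (ii) its only cut-off is a population quantile, so no grid of margin levels is needed. The conclusion is slightly stronger than the original. One additive term and the lower restriction on the margin disappear, and the bound holds for all $n'$ at once.

**Categories and Subject Descriptors**

I.2 [**Artificial Intelligence**]: Learning

**Keywords**

Boosting; multi-class margins; generalization bounds; quantiles

## 1. INTRODUCTION

Margin bounds control the test error of a voting classifier through the confidence of its votes on the training set [11]. Zhai, Xia and Wang [16] designed DMCBoost to maximize the average of the $n'$ smallest multi-class margins. Their principal theoretical result, Theorem 2 of [16], bounds the generalization error in terms of this average.

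The proofs of such bounds with explicit constants fall mainly into two families. The first starts with Schapire et al. [11] and includes the minimum margin bound [3], the equilibrium margin bound [14], the $k$th margin bound [4], and [16]. It replaces the ensemble $f$ by a random short vote $g$ and chooses a level near $\theta/2$, where $\theta$ is the training margin. One estimate shows that the test errors of $f$ fall below this level under $g$. Another shows that the good training examples stay above it. Since $\theta$ depends on the sample, [4, 16] also take a union bound over a grid of levels and control the error of rounding to the grid.

The second family uses the PAC-Bayes theorem in place of the union bound over short votes [7, 1, 2]. Biggs and Guedj [1] obtain in this way a concise proof of a variant of the $k$th margin bound. Their argument keeps the intermediate level and both estimates, and its constants differ from those of [16].

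In this paper, we ask only whether $g$ puts two examples in the right *order*. With high probability, the lower tail of the margin distribution of every short vote contains at least $n'$ training examples, and one of these has $f$-margin at least $\theta$. A test error therefore either lies in that tail or is ranked by $g$ at least as high as a good training example. Both events are unlikely, and adding their probabilities proves the theorem.

The ingredients are classical. Random short votes come from [11] and go back to Maurey. The relative entropy tail bound and the weighted union bound over vote lengths are used as in [4, 16], the closest earlier work. The quantile argument is the one behind Wilks's tolerance limits [15] and training-conditional conformal prediction [13]. Differences of scores on pairs of examples are customary in ranking [10]. Our contribution is to combine these ideas so that the intermediate level is no longer needed.

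## 2. THE MARGIN BOUND

Let $\mathcal Y=\{1,\dots,K\}$ with $K\ge2$, and let $\mathcal H$ be a finite set of classifiers $h:\mathcal X\to\mathcal Y$. The training examples $z_i=(x_i,y_i)$, $1\le i\le n$, are independent draws from a distribution $\mathcal D$. Write $\mathcal C(\mathcal H)$ for the set of functions
$$f(x,y)=\sum_{h\in\mathcal H}\alpha_h\,1(h(x)=y),\qquad \alpha_h\ge0,\quad \sum_h\alpha_h=1 .$$
The margin of $f$ at $z=(x,y)$ is
$$\mathcal M(f,z)=f(x,y)-\max_{l\ne y}f(x,l)\in[-1,1].$$
We write $\mathcal M_{(1)}(f)\le\dots\le\mathcal M_{(n)}(f)$ for the sorted training margins. The set $\mathcal C_N(\mathcal H)$ consists of the votes $g(x,y)=\frac1N\sum_{j=1}^N1(h_j(x)=y)$ with $h_1,\dots,h_N\in\mathcal H$. It has at most $|\mathcal H|^N$ elements.

Logarithms are natural. Let $D(q,p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}$. For $0\le q<1$, the function $D(q,\cdot)$ increases continuously from $0$ to $\infty$ on $[q,1]$. Its inverse
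$$D^{-1}(q,v)=\min\{p\in[q,1]:D(q,p)\ge v\}$$
is defined for every real $v$ and is nondecreasing in $v$.

We use only two outside facts, both textbook inequalities from [5]. If $B$ is binomial with parameters $n,p$ and $0\le q\le p$, then
$$\Pr[B\le nq]\le e^{-nD(q,p)}.\tag{1}$$
If $X_1,\dots,X_N$ are i.i.d. in $[-2,2]$ with mean at least $\theta>0$, then
$$\Pr[X_1+\dots+X_N\le0]\le e^{-N\theta^2/8}.\tag{2}$$

**THEOREM 1.** *Let $n\ge2$, $|\mathcal H|\ge2$ and $0<\delta<1$. With probability at least $1-\delta$, simultaneously for all $n'\in\{1,\dots,n\}$, all $f\in\mathcal C(\mathcal H)$ and all $0<\theta\le\mathcal M_{(n')}(f)$,*
$$\Pr_{\mathcal D}[\mathcal M(f,z)\le0]\le(K-1)\frac{\log|\mathcal H|}{2n}+D^{-1}\Big(\frac{n'-1}{n},\frac un\Big),\tag{3}$$
*where*
$$u=\frac8{\theta^2}\log\frac{2n^2}{\log|\mathcal H|}\,\log(2|\mathcal H|)+\log|\mathcal H|+\log\frac1\delta .$$

Theorem 2 of [16] fixes $n'$, sets $\theta=\frac1{n'}\sum_{i\le n'}\mathcal M_{(i)}(f)$, and assumes $\theta>8/|\mathcal H|$. It bounds $\Pr_{\mathcal D}[\mathcal M(f,z)<0]$ by the right side of (3) plus $\sqrt{\log|\mathcal H|/(2n^2)}$. This follows from Theorem 1, because the average $\theta$ is at most $\mathcal M_{(n')}(f)$. No boundary case is lost: the assumption on $\theta$ forces $|\mathcal H|\ge9$, so for $n=1$ the first term already exceeds 1, and for $\delta\ge1$ there is nothing to prove.

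The proof has two phases. The first concerns the sample and does not involve $f$ or $\theta$. The second concerns two fixed examples and does not involve $\mathcal D$. Complete proofs are in Appendices A–C.

### 2.1 Phase I: Hitting the Lower Tails

For $1\le n'\le n$ and $N\ge1$, put
$$u_N=N\log(2|\mathcal H|)+\log\frac1{2\delta},\qquad \epsilon_{n',N}=D^{-1}\Big(\frac{n'-1}{n},\frac{u_N}{n}\Big).$$
For $g\in\mathcal C_N(\mathcal H)$, the function $\mathcal M(g,\cdot)$ takes finitely many values. Let $t_g$ be the least of them at which its distribution function under $\mathcal D$ reaches $\epsilon_{n',N}$. Then
$$\Pr_{\mathcal D}[\mathcal M(g,z)<t_g]\le\epsilon_{n',N}\le\Pr_{\mathcal D}[\mathcal M(g,z)\le t_g].\tag{4}$$
The quantile $t_g$ also depends on $n'$ and $N$, but not on the sample.

**LEMMA 1.** *Let $n\ge2$. With probability at least $1-\delta$, for all $n'$, all integers $N\ge8\log n$ and all $g\in\mathcal C_N(\mathcal H)$, at least $n'$ indices $i$ satisfy $\mathcal M(g,z_i)\le t_g$.*

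### 2.2 Phase II: Comparing Two Examples

Given $f\in\mathcal C(\mathcal H)$, draw $h_1,\dots,h_N$ independently according to its weights. Let $\mathcal Q_N(f)$ be the distribution of the resulting vote $g\in\mathcal C_N(\mathcal H)$. This vote rarely reverses two examples whose $f$-margins are well separated.

**LEMMA 2.** *If $\mathcal M(f,z')-\mathcal M(f,z)\ge\theta>0$, then*
$$\Pr_{g\sim\mathcal Q_N(f)}[\mathcal M(g,z')\le\mathcal M(g,z)]\le(K-1)e^{-N\theta^2/8}.$$

### 2.3 The Margin Objective

The other two theorems of [16] describe the objective as an optimization problem. They play no part in the bound, but we record their short standard proofs for completeness (compare [9, 12]).

Allow signed weights $\boldsymbol\alpha\ne0$, and let $\mathcal M_i$ be the margin at $z_i$ divided by $\|\boldsymbol\alpha\|_1$. Let $A(\boldsymbol\alpha)$ be the average of the $n'$ smallest $\mathcal M_i$.

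**THEOREM 2.** *(i) For each $\boldsymbol\alpha$, $A(\boldsymbol\alpha)$ is the maximum of $\rho-\frac1{n'}\sum_{i=1}^n\xi_i$ subject to $\xi_i\ge0$ and $\mathcal M_i+\xi_i\ge\rho$ for all $i$.*

*(ii) $A$ is quasi-concave on nonnegative weights. For signed weights, $\{A\ge\gamma\}\cup\{0\}$ is convex whenever $\gamma\ge0$.*

Part (i) gives Theorem 1 of [16]. Part (ii) is Theorem 3 of [16] with a sign restriction, which cannot be omitted. Indeed, take one example and two classifiers that both label it correctly. Then $A=(\alpha_1+\alpha_2)/(|\alpha_1|+|\alpha_2|)$, which equals $-1/2$ at $(1,-3)$ and $(-3,1)$ but $-1$ at their midpoint.

## 3. COMPARISON WITH EARLIER PROOFS

Table 1 lists the steps needed by the closest proofs. The PAC-Bayes column refers to the voting bound of [1] in the form recorded in [2].

**Table 1: Steps in three proofs of $k$th margin bounds.**

| | Grid proof [4, 16] | PAC-Bayes proof [1] | This paper |
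|---|---|---|---|
| Tool applied to the sample | binomial tail | PAC-Bayes-kl theorem | binomial tail |
| Estimates relating $f$ to $g$ | two | two | **one** |
| Cut-off for $g$ | $\theta/2$, rounded to a grid | $\theta/2$ | a quantile |
| Union bound over margin levels | yes | margin fixed beforehand | **none** |
| Restriction on $\theta>0$ | lower bound from the grid | none | none |

The direct comparison loses nothing in the constants. The usual proofs bound two deviations of size $\theta/2$ for variables in $[-1,1]$. We bound one deviation of size $\theta$ for variables in $[-2,2]$, and the exponent is $N\theta^2/8$ either way. The square-root term of [16] comes from its separate estimate on the test example, and the condition $\theta>8/|\mathcal H|$ comes from its grid. This is why both disappear. For $K=2$, Theorem 1 also recovers the $k$th margin bound of [4], with $\log(1/\delta)$ in place of $\log(n/\delta)$.

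Other recent results address different statements. The Dirichlet bound of [2] covers multiple classes, but its complexity term depends on the weights and is unbounded as a weight tends to zero. Larsen and Schalburg [8] obtain the asymptotically tight binary bound by adding Rademacher contraction to the half-margin argument. Høgsgaard [6] gives a short ghost-sample proof for binary VC classes with no training margin errors, using Sauer's lemma and a Rademacher bound. These last two results have better logarithmic factors than (3), but they have unspecified constants and do not yield (3).

## 4. CONCLUSION AND FUTURE WORK

The margin bound behind DMCBoost follows from a binomial tail estimate at a quantile and one comparison of two examples. Since the bound holds for all $n'$ together, it remains valid when $n'$ is tuned on the data. It would be interesting to know whether direct comparison can also shorten the proof of the tight rates in [8].

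## APPENDIX

## A. PROOF OF LEMMA 1

PROOF. Fix $n'$, $N$ and $g$. By (4), the number of indices $i$ with $\mathcal M(g,z_i)\le t_g$ is binomial with success probability at least $\epsilon_{n',N}$. By (1), it is at most $n'-1$ with probability at most $e^{-u_N}=2\delta(2|\mathcal H|)^{-N}$. Summing over $n'$, $g$ and $N$ bounds the failure probability by
$$2n\delta\sum_{N\ge8\log n}2^{-N}\le4\delta\,n^{1-8\log2}\le\delta,$$
since $8\log2>3$ and $n\ge2$. □

## B. PROOF OF LEMMA 2

PROOF. Write $z=(x,y)$ and $z'=(x',y')$, and fix a label $l\ne y$ maximizing $f(x,l)$. We have $\mathcal M(g,z)\le g(x,y)-g(x,l)$. Hence $\mathcal M(g,z')\le\mathcal M(g,z)$ implies that, for some $l'\ne y'$,
$$\big[g(x',y')-g(x',l')\big]-\big[g(x,y)-g(x,l)\big]\le0 .$$
For each fixed $l'$, the left side is an average of $N$ i.i.d. variables in $[-2,2]$, one for each $h_j$. Its mean is the same expression with $f$ in place of $g$, which is at least $\mathcal M(f,z')-\mathcal M(f,z)\ge\theta$. Apply (2) and sum over the $K-1$ choices of $l'$. □

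## C. PROOF OF THEOREM 1

PROOF. We may assume $\log|\mathcal H|<2n$, since otherwise the right side of (3) is at least 1. Fix a sample for which the conclusion of Lemma 1 holds. Given $n'$, $f$ and $\theta$, set
$$s=\frac8{\theta^2}\log\frac{2n^2}{\log|\mathcal H|},\qquad N=\lceil s\rceil .$$
Since $\theta\le1$ and $2n^2/\log|\mathcal H|>n$, we have $N\ge8\log n$.

The set $I=\{i:\mathcal M(f,z_i)\ge\theta\}$ omits at most $n'-1$ indices. By Lemma 1, each $g\in\mathcal C_N(\mathcal H)$ therefore has an index $i\in I$ with $\mathcal M(g,z_i)\le t_g$. So for every such $g$ and every example $z$,
$$\mathcal M(g,z)<t_g\qquad\text{or}\qquad\mathcal M(g,z_i)\le\mathcal M(g,z)\ \text{ for some } i\in I .$$
Keeping the sample fixed, draw $z\sim\mathcal D$ and $g\sim\mathcal Q_N(f)$ independently. Then
$$\begin{aligned}
\Pr[\mathcal M(f,z)\le0]
&\le\Pr[\mathcal M(g,z)<t_g]+\sum_{i\in I}\Pr\big[\mathcal M(f,z)\le0,\ \mathcal M(g,z_i)\le\mathcal M(g,z)\big]\\
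&\le\epsilon_{n',N}+n(K-1)e^{-N\theta^2/8},
\end{aligned}$$
by (4) for each fixed $g$, and by Lemma 2 for each fixed $z$ with $\mathcal M(f,z)\le0$.

Since $N\ge s$, the last term is at most $(K-1)\log|\mathcal H|/(2n)$. Since $N\le s+1$,
$$u_N\le s\log(2|\mathcal H|)+\log|\mathcal H|+\log\frac1\delta=u,$$
so $\epsilon_{n',N}\le D^{-1}\big(\frac{n'-1}n,\frac un\big)$. This proves (3). □

## D. PROOF OF THEOREM 2

PROOF. (i) Summing the constraints over the $n'$ smallest margins and using $\xi_i\ge0$ gives $n'\rho\le n'A(\boldsymbol\alpha)+\sum_{i=1}^n\xi_i$. Equality holds when $\rho$ is the $n'$th smallest margin and $\xi_i=\max(\rho-\mathcal M_i,0)$.

(ii) Put $G(\boldsymbol\alpha)=\|\boldsymbol\alpha\|_1A(\boldsymbol\alpha)$ and $G(0)=0$. Then $G$ is a minimum of linear functions, one for each choice of $n'$ examples and a wrong label for each of them. Thus $G-\gamma\|\cdot\|_1$ is concave for $\gamma\ge0$. On nonnegative weights the norm is linear, so this function is concave there for every $\gamma$. In both cases the set where it is nonnegative is convex, which gives the two assertions. □
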